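# THE POWER OF STANDARD INFORMATION FOR ARBITRARY LINEAR PROBLEMS IN THE RANDOMIZED SETTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasilkowski and Woźniakowski proved that, for weighted $L_2$-approximation, random function values are as powerful as arbitrary linear functionals on every reproducing kernel Hilbert space. We determine which linear problems with values in a Hilbert space admit a comparison of the two kinds of information that is uniform over all source spaces.

The answer is a *dichotomy*. Either $O(n^2)$ random function values always replace $n$ linear functionals, or no fixed number of function values can replace even one functional. In the first case, the order of convergence $p$ for linear information yields the order $p(2p+1)/(2p+2)$ for function values. Both the square and this order are best possible.

No order is lost if the squared error norm is equivalent to a mean square of differences involving a bounded number of points. On finite domains this condition is also necessary, up to a logarithmic factor. We classify all monotone isotropic norms of Sobolev type.

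We also characterize the problems for which (*strong*) *tractability* passes from linear to standard information. Among tensor product problems, weighted $L_2$-approximation is the *only* one with this property. Every other one has source spaces on which it is strongly tractable for linear information and suffers from the curse of dimensionality for random function values.

## 1. INTRODUCTION

The general theory of algorithms based on function values has been built around approximation in a weighted $L_2$-norm. Often a different output is wanted: a derivative, an approximation in an energy norm, an integral, or the solution of an equation. In each case we approximate $Sf$ for a linear operator $S$ with values in a Hilbert space. We call $S$ a *linear problem*. Prior knowledge about $f$ is described by a reproducing kernel Hilbert space $H$.

For the class $\Lambda^{\rm all}$ of all continuous linear functionals, the $n$th minimal worst case error $e^{\rm wor}(n;H)$ is a singular value of $S$. For the class $\Lambda^{\rm std}$ of function values, we study the $n$th minimal randomized error $e^{\rm ran}(n;H)$. Let $p^{\rm all}$ and $p^{\rm std}$ be the orders of convergence of these two sequences. We always have $p^{\rm std}\le p^{\rm all}$; see [15] and [20, Remark 1].

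We first recall what is known. For weighted $L_2$-approximation and every $H$, Wasilkowski and Woźniakowski [20] proved that
$$p^{\rm std}=p^{\rm all},\tag{1}$$
and that (strong) tractability is the same for both classes. Their bounds were sharpened in [9, 4, 3], and further notions of tractability were treated in [13]. Deterministic counterparts were obtained in [11, 6]; see the surveys [12, 16]. Results for other linear problems are usually derived from those for $L_2$. One assumes that $S$ is bounded on $L_2$ [17], or relates the error norm to $L_2$ on suitable subspaces [10], or assumes that the available measurements reproduce the error norm in mean square [1].

These are sufficient conditions. Some condition is needed, since one linear functional solves the integration problem exactly. We are not aware of an earlier necessary and sufficient condition, or of a description of what can happen between approximation and integration.

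Our main result, Theorem 1, provides both. It implies that every linear problem has exactly one of the following properties.

**(A)** There is a number $C$ such that, for all $H$ and all $n\ge1$,
$$e^{\rm ran}(Cn^2;H)\le\sqrt2\,e^{\rm wor}(n;H),\qquad\text{and}\qquad p^{\rm std}\ \ge\ p^{\rm all}\,\frac{2p^{\rm all}+1}{2p^{\rm all}+2}.\tag{2}$$

**(B)** For every $n$ and $\delta>0$ there is a space $H$ with initial error one such that
$$e^{\rm wor}(1;H)\le\delta\qquad\text{and}\qquad e^{\rm ran}(n;H)>1/200.$$

The criterion is expressed by *$k$-point forms*, that is, sums of squares of functionals each of which involves at most $k$ points. Roughly speaking, (A) holds iff $\|Sf\|^2$ is equivalent to a *supremum* of such forms for some $k$. The upper bounds use linear non-adaptive algorithms, while the lower bounds allow adaptive and non-linear ones.

The loss in (2) is real. Theorem 2 gives a problem with property (A) for which the square is needed and the order in (2) is attained for every finite positive value of $p^{\rm all}$.

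If a *single* form suffices, then (1) holds. This is immediate from [4]. The new part of Theorem 3 is the converse: on a finite domain, the supremum can be replaced by a single form at a logarithmic cost. Theorem 4 classifies the monotone isotropic Fourier norms. It shows, for instance, that (1) holds for periodic Sobolev norms of every non-negative order, with constants independent of the dimension.

We then turn to tractability. Theorem 5 says when it passes from $\Lambda^{\rm all}$ to $\Lambda^{\rm std}$, and gives the best general bound on the exponent. Theorem 6 is a converse to the tractability theorem of [20]. Among tensor product problems, the conclusion of that theorem *characterizes* weighted $L_2$-approximation.

Several tools are borrowed. Applying Monte Carlo to a residual is the basic step of [20]. Lower bounds through Gaussian measures follow Bakhvalov's method as used in [7]. For matrices, $k$-point forms and their dual cone were studied in [2] under the name *factor width*. The Gaussian rounding in Theorem 3 is akin to [14], and the comparison of trace and rank in Lemma 4 is the device behind [19, 8].

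We end with the limits of these results. Property (B) concerns uniform bounds, and its space $H$ depends on $n$. The general algorithm is obtained from a separation theorem and is not explicit. For infinite domains, we do not know an intrinsic description of those problems with property (A) that also satisfy (1).

## 2. LINEAR PROBLEMS

Let $F$ be a linear space of real functions on a set $D$, let $G$ be a real Hilbert space with norm $\|\cdot\|$, and let $S:F\to G$ be linear. A separable Hilbert space $H\subseteq F$ is *admissible* if function values are continuous on $H$ and $S:H\to G$ is compact. Admissibility is preserved by passing to an equivalent Hilbert norm. Every finite-dimensional subspace of $F$ is admissible with any inner product.

### 2.1. Deterministic worst case setting

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $S^*S:H\to H$, with orthonormal eigenvectors $\eta_j$. Then the elements $g_j=\lambda_j^{-1/2}S\eta_j$ are orthonormal in $G$. If there are only finitely many, we set the remaining $\lambda_j,\eta_j,g_j$ to zero. It is classical [18] that
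$$e^{\rm wor}(n;H)=\sqrt{\lambda_{n+1}},$$
and that this error is attained by $f\mapsto\sum_{j\le n}\langle Sf,g_j\rangle g_j$.

### 2.2. Randomized setting

An algorithm of cardinality $n$ evaluates $f$ at $n$ points and returns an element $A_\omega(f)$ of $G$. Each evaluation functional, as well as the output, depends jointly measurably on a random element $\omega$ and on the values already computed. We set
$$e^{\rm ran}(n;H)=\inf_A\ \sup_{\|f\|_H\le1}\big(\mathbb E\|Sf-A_\omega(f)\|^2\big)^{1/2}.$$
The order of a sequence of errors is the supremum of all $p\ge0$ for which it is $O(n^{-p})$.

A *$k$-point functional* has the form $\ell(f)=\sum_{i=1}^kc_if(x_i)$ with real $c_i$. A *$k$-point form* is a finite sum $q(f)=\sum_i\ell_i(f)^2$ of squares of $k$-point functionals. The number of summands is unrestricted.

We use the following result of Cohen and Dolbeault [4, Theorem 1]; see also [3] and [12, Section 7]. We state it as applied to the functions $t\mapsto\ell_t(f)$.

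**Proposition 1.** *There is an absolute integer $C_0$ with the following property. Let $\ell_t$ be $k$-point functionals indexed by a $\sigma$-finite measure space, and suppose that $q(f)=\int\ell_t(f)^2\,d\mu(t)$ is defined and finite on $H$. For every subspace $V\subseteq H$ of dimension at most $n$, there is a random linear map $B:H\to V$ that uses at most $C_0kn$ function values and satisfies*
$$\mathbb E\,q(f-Bf)\le C_0\inf_{v\in V}q(f-v)\qquad\forall f\in H.$$

Our lower bounds rest on the following standard lemma.

**Lemma 1.** *Let $Z$ be a centered Gaussian element of $H$ with $\mathbb E\|Z\|_H^2\le1$. Suppose that*
$$\mathbb E\Big\|SZ-\sum_{i=1}^nZ(x_i)y_i\Big\|^2\ge\tau^2\qquad\forall x_i\in D,\ y_i\in G.$$
*Then $e^{\rm ran}(n;H)\ge\tau/40$.*

*Proof.* Fix $\omega$ and run the algorithm on $Z/5$. Given the data, $Z$ has the Gaussian conditional law that it would have if the chosen points had been fixed in advance. This follows by conditioning on one evaluation at a time; see [18, Chapter 6]. For fixed points, the conditional mean is linear in the data and the conditional covariance does not depend on the data. Hence $Y=SZ-5A_\omega(Z/5)$ is conditionally Gaussian with second moment at least $\tau^2$.

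Every Gaussian vector, centered or not, satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. The Paley–Zygmund inequality therefore gives $\mathbb P(\|Y\|^2\ge\tau^2/2)\ge1/12$. Also $\mathbb P(\|Z\|_H>5)\le1/25$. Averaging over $\omega$, we see that the squared error is at least
$$\frac{\tau^2}{50}\Big(\frac1{12}-\frac1{25}\Big)\ge\frac{\tau^2}{1600}.\qquad\square$$

We shall also use two facts about an $a\times b$ matrix with independent standard Gaussian entries, $a\ge b$; see [5]. For its extreme singular values, each of the events
$$s_{\max}>\sqrt a+\sqrt b+t,\qquad s_{\min}<\sqrt a-\sqrt b-t\tag{3}$$
has probability at most $e^{-t^2/2}$. Furthermore, a function of the matrix that is 1-Lipschitz in the Frobenius norm $\|\cdot\|_{\rm F}$ exceeds its median by $t$ with probability at most $e^{-t^2/2}$.

## 3. MAIN RESULT

For an admissible $H$ and $u\in H$, define
$$\|u\|_{H,k}^2=\sup\{q(u):\ q\text{ is a $k$-point form and }q(f)\le\|f\|_H^2\ \ \forall f\in H\}.$$
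For $r\ge0$, let $\kappa_r(k)$ be the least number $\kappa$ such that
$$\|Su\|^2\le\kappa\,\|u\|_{H,k}^2\qquad\forall u\in H\tag{4}$$
holds for every admissible $H$ with $\lambda_j\le j^{-2r}$ for all $j$. If there is no such number, we set $\kappa_r(k)=\infty$.

The principal case is $r=0$; positive $r$ will be needed for tractability. If a family $\mathcal R$ of $k$-point forms satisfies
$$\|Sf\|^2\le\sup_{q\in\mathcal R}q(f)\le\kappa\|Sf\|^2\qquad\forall f\in F,\tag{5}$$
then $\kappa_0(k)\le\kappa$. For finite $D$ the converse also holds, as the proof of Theorem 3 will show.

**Theorem 1.** *Let $S$ be any linear problem, $k\ge1$ and $r\ge0$. Put $C_1=C_0+2$.*

(i) *If $\kappa_r(k)<\infty$, then for every admissible $H$ and all $1\le m\le n$,*
$$e^{\rm ran}(C_1kn;H)^2\le\lambda_{m+1}+C_0\,\kappa_r(k)\,\frac{m^2}{n}\,\sup_{j>n}j^{2r}\lambda_j.\tag{6}$$

(ii) *If $4\le\kappa<\kappa_r(k)$, then there is an admissible $H$ with*
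$$\lambda_1=1,\qquad\lambda_{j+1}\le\kappa^{-1}j^{-2r}\quad\forall j\ge1,\qquad e^{\rm ran}(k;H)>1/200.$$

We need two lemmas. The first turns (4) into Monte Carlo estimators. The second turns a failure of (4) into a small Gaussian perturbation that masks $u$ on every set of $k$ points.

**Lemma 2.** *Suppose that (4) holds for an admissible $H$. Let $g\in G$ with $\|g\|\le1$, and let $\delta>0$. Then there is a random $k$-point functional $L$, taking finitely many values, such that for all $f\in H$,*
$$\mathbb E\,L(f)^2\le\kappa\|f\|_H^2,\qquad|\mathbb E\,L(f)-\langle Sf,g\rangle|\le\delta\|f\|_H.$$

*Proof.* Let $\mathcal B\subseteq H^*$ be the set of means of all such random functionals that satisfy the first inequality. It contains zero, and it is convex because we can take mixtures.

Fix $u\in H$ and a $k$-point form $q=\sum_i\ell_i^2\le\|\cdot\|_H^2$ with $q(u)>0$. Choose $i$ with probability $\ell_i(u)^2/q(u)$ and put
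$$L=\sqrt{\kappa\,q(u)}\ \ell_i/\ell_i(u).$$
Then $\mathbb EL(f)^2\le\kappa q(f)$ and $\mathbb EL(u)=\sqrt{\kappa q(u)}$. Consequently,
$$\sup_{b\in\mathcal B}b(u)\ge\sqrt\kappa\,\|u\|_{H,k}\ge\langle Su,g\rangle\qquad\forall u\in H.$$
By the separation theorem, $\langle S\cdot,g\rangle$ lies in the norm closure of $\mathcal B$. $\square$

**Lemma 3.** *For every admissible $H$ and $u\in H$, there is a centered Gaussian element $\xi$ of $H$ such that*
$$\mathbb E\|\xi\|_H^2\le\|u\|_{H,k}^2,\qquad\ell(u)^2\le\mathbb E\,\ell(\xi)^2\quad\text{for all $k$-point functionals }\ell.$$

*Proof.* Identify the $k$-point forms with a convex cone $\mathcal C$ in the space of compact self-adjoint operators on $H$. On this space define the sublinear functional
$$\pi(T)=\|u\|_{H,k}^2\sup_{\|f\|_H\le1}\langle Tf,f\rangle_H.$$
By homogeneity, $\langle Qu,u\rangle_H\le\pi(Q)$ for $Q\in\mathcal C$. Hence
$$\pi_1(T)=\inf_{Q\in\mathcal C}\big[\pi(T+Q)-\langle Qu,u\rangle_H\big]$$
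is sublinear and satisfies $-\pi(-T)\le\pi_1(T)\le\pi(T)$. The Hahn–Banach theorem gives a linear functional $\Phi\le\pi_1$.

Since $\Phi\le\pi$, the functional $\Phi$ is positive and has norm at most $\|u\|_{H,k}^2$. Thus $\Phi(T)=\operatorname{tr}(NT)$ for a non-negative operator $N$ of trace at most $\|u\|_{H,k}^2$. Taking $T=-Q$ gives $\Phi(Q)\ge\langle Qu,u\rangle_H$ on $\mathcal C$. It remains to let $\xi$ have covariance $N$. $\square$

*Proof of Theorem 1.* (i) Write $\kappa=\kappa_r(k)$ and $\Lambda=\sup_{j>n}j^{2r}\lambda_j$. We may assume that $\Lambda<\infty$. For $\delta>0$, consider the equivalent norm
$$\|f\|_*^2=\sum_jj^{2r}\lambda_j\langle f,\eta_j\rangle_H^2+\delta\|f\|_H^2.$$
For this norm the eigenvalues are $\lambda_j/(j^{2r}\lambda_j+\delta)\le j^{-2r}$, and the bound persists after ordering them. So (4) holds for the new norm.

Lemma 2 gives random functionals $L_1,\dots,L_m$, with means $\bar L_j$, such that
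$$\mathbb EL_j(f)^2\le\kappa\|f\|_*^2,\qquad|\bar L_j(f)-\langle Sf,g_j\rangle|\le\delta\|f\|_H.$$
Apply Proposition 1 to the $k$-point form $q(f)=\sum_{j\le m}\mathbb EL_j(f)^2$ and to $V=\operatorname{span}(\eta_1,\dots,\eta_n)$. Comparing with the orthogonal projection onto $V$, we get
$$\mathbb E\,q(f-Bf)\le C_0\,m\kappa\,(\Lambda+\delta)\qquad\text{for }\|f\|_H\le1.$$

Let $t=\lceil n/m\rceil$. Take copies $L_{j,1},\dots,L_{j,t}$ of $L_j$, independent of each other and of $B$, and define
$$A(f)=\sum_{j=1}^m\Big[\bar L_j(Bf)+\frac1t\sum_{i=1}^tL_{j,i}(f-Bf)\Big]g_j.$$
This algorithm uses at most $C_0kn+kmt\le C_1kn$ values of $f$. Given $B$, the $j$th bracket has mean $\bar L_j(f)$, and the variances of the brackets sum to at most $q(f-Bf)/t$. Therefore
$$\mathbb E\|Sf-A(f)\|^2\le\lambda_{m+1}+m\delta^2+\frac mn\,C_0m\kappa(\Lambda+\delta).$$
Letting $\delta\to0$ proves (6).

(ii) There are an admissible $H_0$, with eigenvalues at most $j^{-2r}$, and $u\in H_0$ such that $\|Su\|=1$ and $\|u\|_{H_0,k}^2\le1/\kappa$. Take $\xi$ from Lemma 3. Let $H$ be the same set of functions with the equivalent Hilbert norm
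$$\|f\|_H^2=\min_{t\in\mathbb R}\big(t^2+\kappa\|f-tu\|_{H_0}^2\big).$$
The operator $SS^*$ for $H$ is $\kappa^{-1}$ times the corresponding operator for $H_0$, plus the orthogonal projection onto $Su$. Hence $1\le\lambda_1\le5/4$ and $\lambda_{j+1}\le\kappa^{-1}j^{-2r}$.

Put $Z=(\gamma u+\xi)/\sqrt2$, where $\gamma$ is an independent standard Gaussian variable. Then $\mathbb E\|Z\|_H^2\le1$. Let $\ell$ be a $k$-point functional and $t=\ell(u)$. Since $\mathbb E\ell(\xi)^2\ge t^2$ and $\mathbb E\|S\xi\|^2\le1/4$, we have
$$\begin{aligned}2\,\mathbb E\big(\langle SZ,Su\rangle-\ell(Z)\big)^2&=(1-t)^2+\mathbb E\big(\langle S\xi,Su\rangle-\ell(\xi)\big)^2\\&\ge(1-t)^2+(|t|-\tfrac12)_+^2\ \ge\ \tfrac18.\end{aligned}$$
Lemma 1 with $\tau=1/4$ gives $e^{\rm ran}(k;H)\ge1/160$. Multiplying the norm of $H$ by $\sqrt{\lambda_1}$ completes the proof. $\square$

Suppose that $\lambda_j\le Mj^{-2p}$ for some $p>r$. Put $\vartheta=(2p-2r+1)/(2p+2)$ and take $m=\lfloor n^\vartheta\rfloor$ in (6). This yields
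$$e^{\rm ran}(C_1kn;H)^2\le M\big(1+C_0\kappa_r(k)\big)\,n^{-2p\vartheta}.\tag{7}$$

**Corollary 1.** *Every linear problem has exactly one of the properties* (A) *and* (B)*. Property* (A) *holds iff $\kappa_0(k)<\infty$ for some $k$.*

*Proof.* Let $\kappa_0(k)<\infty$. The first part of (2) is (6) with $n=\lceil1+C_0\kappa_0(k)\rceil m^2$. The second part follows from (7) with $r=0$. If $\kappa_0(k)=\infty$ for all $k$, then Theorem 1(ii) gives (B). Finally, (B) contradicts the first part of (2) for $n=1$. $\square$

## 4. SHARPNESS OF THE BOUNDS

We now show that the factor $m^2/n$ in (6) cannot be improved, even for $k=1$.

**Theorem 2.** *There is a linear problem on a countable domain with $\kappa_0(1)<\infty$ and the following properties.*

(i) *For all $10\le m\le n\le m^2$ there is an admissible $H$ with*
$$e^{\rm ran}(n;H)\ge10^{-3}\frac m{\sqrt n}\,e^{\rm wor}(m;H)>0.$$

(ii) *For every $p>0$ there is an admissible $H$ with*
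$$e^{\rm wor}(n;H)=\Theta(n^{-p}),\qquad e^{\rm ran}(n;H)=\Theta\big(n^{-p(2p+1)/(2p+2)}\big).$$

*Proof.* We construct one block for each pair $(m,n)$ as in (i). Let $N=512n$, and let $U$ be a $1/2$-net of the unit sphere of $\mathbb R^m$ with at most $5^m$ elements. For $z\in U$ and $i\le N$, choose independent standard Gaussian vectors $\theta_{z,i}\in\mathbb R^N$.

The domain of the block consists of the pairs $(z,i)$ and the indices $i\le N$. It has at most $2N5^m\le e^{3m}$ points. The functions of the block are parametrized by $(a,h)\in\mathbb R^m\times\mathbb R^N$:
$$f(z,i)=a\cdot z+h\cdot\theta_{z,i},\qquad f(i)=h_i,\qquad Sf=(a,h).$$

*Step 1: the criterion.* By (3), with probability at least $1-5^me^{-N/2}>1/2$, all the matrices $(\theta_{z,i})_{i\le N}$ have norm at most $3\sqrt N$. Assume this, and put
$$q_z(f)=\frac1N\sum_if(z,i)^2+\sum_if(i)^2.$$
Then $q_z(f)\le2|a|^2+19|h|^2$. If $z$ satisfies $a\cdot z\ge|a|/2$, then
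$$|a|^2/4\le\frac2N\sum_if(z,i)^2+18|h|^2.$$
Hence
$$\|Sf\|^2\le73\max_zq_z(f)\le1387\,\|Sf\|^2.\tag{8}$$

*Step 2: a property of all sets of $n$ points.* Fix such a set $X$, and suppose that it contains $n'$ pairs $(z,i)$. Let $Y$ be the $n'\times m$ matrix whose rows are the corresponding vectors $z$. Let $\Theta$ have the rows $\theta_{z,i}$, with the columns indexed by the remaining points of $X$ deleted.

Let $R\subseteq\mathbb R^{n'}$ be the range of $Y$, and let $\Pi$ be the projection onto the orthogonal complement of $\Theta^T(R^\perp)$. The restrictions of $\Theta^T$ to $R$ and to $R^\perp$ are independent. Thus, given the latter, $\Gamma=\Pi\Theta^T|_R$ is a standard Gaussian matrix with at least $N-n$ rows and at most $m$ columns.

Consider
$$\psi(\Gamma)=\Big(\sum_i\big(\sqrt N/2-s_i(\Gamma)\big)_+^2\Big)^{1/2}.$$
The vector of singular values is 1-Lipschitz in the Frobenius norm, and so is $\psi$. By (3), the median of $\psi$ is zero. If more than $m/4$ singular values are below $\sqrt N/4$, then $\psi\ge\sqrt{mN}/8$. This has probability at most $e^{-mN/128}=e^{-4mn}$.

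There are at most $e^{3mn}$ sets $X$. We can therefore fix the vectors $\theta_{z,i}$ so that (8) holds and this event occurs for no $X$. Splitting the right singular vectors of $\Gamma$ at $\sqrt N/4$, we write the orthogonal projection onto $R$ as $P_0+P_1$, where
$$\operatorname{rank}P_1\le m/4,\qquad|\Theta^Tc|\ge\tfrac14\sqrt N\,|P_0c|\quad\forall c\in\mathbb R^{n'}.\tag{9}$$

*Step 3: the lower bound.* For $\alpha,\beta>0$, equip the block with the norm $\|f\|_H^2=|a|^2/\alpha+|h|^2/\beta$. Let $a$ and $h$ be independent centered Gaussian vectors with covariances $\frac\alpha{2m}I$ and $\frac\beta{2N}I$. Then $\mathbb E\|f\|_H^2=1$.

Let $\hat a$ be a linear estimate of $a$ from the values on $X$. Let $T$ be the $n'\times m$ matrix of its coefficients at the pairs $(z,i)$. By independence and (9),
$$\begin{aligned}\mathbb E|a-\hat a|^2&\ge\frac\alpha{2m}\|I-Y^TT\|_{\rm F}^2+\frac\beta{2N}\|\Theta^TT\|_{\rm F}^2\\&\ge\frac\alpha{2m}\|I-Y^TT\|_{\rm F}^2+\frac\beta{32}\|P_0T\|_{\rm F}^2.\end{aligned}$$
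The matrix
$$I-Y^TP_1T=(I-Y^TT)+Y^TP_0T$$
is the identity on a subspace of dimension at least $3m/4$. Taking trace norms and using $\|Y\|_{\rm F}\le\sqrt n$, we obtain
$$\frac{3m}4\le\sqrt m\,\|I-Y^TT\|_{\rm F}+\sqrt n\,\|P_0T\|_{\rm F}.$$
Either the first term is at least $m/2$ or the second is at least $m/4$. In both cases $\mathbb E|a-\hat a|^2\ge\min(\alpha,\beta m^2/n)/512$. Lemma 1 gives
$$e^{\rm ran}(n;H)^2\ge10^{-6}\min\big(\alpha,\ \beta m^2/n\big).\tag{10}$$

*Step 4: assembling the blocks.* Let $D$ be the disjoint union of the domains of all blocks. Let $S$ be the orthogonal sum of the block operators, defined where $\|Sf\|$ is finite. By (8), finite sums of forms $73q_z$ from distinct blocks satisfy (5). Hence $\kappa_0(1)\le1387$.

Part (i) is (10) with $\beta=1$ and $\alpha=m^2/n$.

For (ii), let $H$ be the orthogonal sum, over all large $\nu$, of the blocks with
$$n=2^\nu,\qquad m=\lceil n^{(2p+1)/(2p+2)}\rceil,\qquad\alpha=m^{-2p},\qquad\beta=n^{-2p}.$$
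Each block contributes $m$ eigenvalues $\alpha$ and $512n$ eigenvalues $\beta$. Both $m$ and $n$ grow geometrically, so $\lambda_j=\Theta(j^{-2p})$. Both terms in (10) are of order $n^{-2p(2p+1)/(2p+2)}$. Monotonicity extends the lower bound to all $n$, and (7) gives the matching upper bound. $\square$

## 5. APPLICATION TO NORMS OF SOBOLEV TYPE

We say that $S$ defines a *difference norm with parameters $(k,\kappa)$* if there are $k$-point functionals $\ell_t$ and a $\sigma$-finite measure $\mu$ such that
$$\|Sf\|^2\le\int\ell_t(f)^2\,d\mu(t)\le\kappa\|Sf\|^2\qquad\forall f\in F.$$
Weighted $L_2$-norms have parameters $(1,1)$. Graph energies and Slobodeckij seminorms of order less than one have parameters $(2,1)$.

**Theorem 3.** (i) *For a difference norm with parameters $(k,\kappa)$ and every admissible $H$,*
$$e^{\rm ran}(C_0kn;H)\le\sqrt{C_0\kappa}\ e^{\rm wor}(n;H)\qquad\forall n\ge1.$$

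(ii) *If $D$ is finite and $\kappa_0(k)<\infty$, then $S$ defines a difference norm with parameters $k$ and $4k\ln(2|D|)\,\kappa_0(k)$.*

*Proof.* Part (i) is Proposition 1 with $V=\operatorname{span}(\eta_1,\dots,\eta_n)$.

For (ii), every $k$-point form can be written as $\sum_Xq_X$. Here $X$ runs through the $|D|^k$ tuples of points, and $q_X$ is a non-negative quadratic form that depends only on $f|_X$. A bound on the sum bounds each summand, so the cone of $k$-point forms is closed. Hence the set $\mathcal K$ of $k$-point forms $q\le\|S\cdot\|^2$ is compact and convex.

Apply (4) to $F$ with the squared norm $\|Sf\|^2+\delta\sum_xf(x)^2$, and let $\delta\to0$. By compactness,
$$\|Su\|^2\le\kappa_0(k)\max_{q\in\mathcal K}q(u)\qquad\forall u\in F.\tag{11}$$

Let $Z$ be any centered Gaussian element of $F$. For each $X$ there is a chi-square variable $\chi_X$, with at most $k$ degrees of freedom, such that $\ell(Z)^2\le\chi_X\,\mathbb E\ell(Z)^2$ for all $\ell$ supported on $X$. Since $\mathbb Ee^{\chi_X/4}\le2^{k/2}$, Jensen's inequality gives
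$$\mathbb E\max_X\chi_X\le J:=4k\ln(2|D|).$$
We have $q(Z)\le\max_X\chi_X\cdot\mathbb Eq(Z)$ simultaneously for all $k$-point forms. Hence (11) yields
$$\mathbb E\|SZ\|^2\le J\kappa_0(k)\max_{q\in\mathcal K}\mathbb E\,q(Z).\tag{12}$$

Suppose that the compact convex set $J\kappa_0(k)\mathcal K-\|S\cdot\|^2$ contains no non-negative form. Then it is strictly separated from the cone of non-negative forms. The separating functional has the form $q\mapsto\mathbb Eq(Z)$ for a centered Gaussian $Z$, which contradicts (12). $\square$

Thus, on a finite domain, the case of one functional governs all others. If $e^{\rm ran}(k;H)\le K\,e^{\rm wor}(1;H)$ for all $H$, with $K\ge1$, then Theorem 1(ii) gives $\kappa_0(k)\le(200K)^2$, and Theorem 3 applies.

The next lemma provides lower bounds on $\kappa_r(k)$. We extend $S$ and the functionals $\ell$ to complex functions by linearity.

**Lemma 4.** *Let $\kappa_r(k)<\infty$.*

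(i) *Let $u,v_1,\dots,v_M\in F$, and suppose that $\ell(u)^2\le\sum_i\ell(v_i)^2$ for all $k$-point functionals $\ell$. Then*
$$\|Su\|^2\le\kappa_r(k)\,(M+1)^{2r}\sum_i\|Sv_i\|^2.$$

(ii) *Let $f,\phi_1,\dots,\phi_{2k}$ be complex functions, with the $\phi_a$ nowhere zero. Suppose that the real and imaginary parts of all $f_{ab}=f\phi_a/\phi_b$ belong to $F$. Then*
$$\|Sf\|^2\le\kappa_r(k)\,\frac{(8k^2)^{2r}}k\sum_{a\ne b}\|Sf_{ab}\|^2.$$

*Proof.* (i) On the span $H$ of $u,v_1,\dots,v_M$, use the squared norm $(M+1)^{2r}\|Sf\|^2+\delta|f|^2$, where $|\cdot|$ is any Euclidean norm. Then $\lambda_j\le j^{-2r}$. Every $k$-point form $q\le\|\cdot\|_H^2$ satisfies $q(u)\le\sum_iq(v_i)\le\sum_i\|v_i\|_H^2$. Apply (4) and let $\delta\to0$.

(ii) The $2k\times2k$ matrix $A=(\ell(f_{ab}))$ has rank at most $k$, and its diagonal entries equal $\ell(f)$. From $|\operatorname{tr}A|^2\le k\|A\|_{\rm F}^2$ we get
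$$|\ell(f)|^2\le\frac1{2k}\sum_{a\ne b}|\ell(f_{ab})|^2.$$
Choose $u\in\{\operatorname{Re}f,\operatorname{Im}f\}$ with $\|Su\|^2\ge\|Sf\|^2/2$. Apply (i) to the fewer than $8k^2$ real and imaginary parts of $f_{ab}/\sqrt{2k}$, $a\ne b$. $\square$

Let $w:[0,\infty)\to(0,\infty)$ be monotone. Consider approximation in the norm
$$\|Sf\|^2=\sum_{h\in\mathbb Z^d}w(|h|)\,|\hat f(h)|^2,$$
where $|h|$ is the Euclidean length. The space $F$ consists of the continuous periodic functions on $[0,1)^d$ for which the sum is finite.

**Theorem 4.** *If*
$$\inf_tw(t)>0\qquad\text{and}\qquad A:=\sup_{t\ge1}\frac{w(2t)}{w(t)}<\infty,\tag{13}$$
*then $S$ defines a difference norm with parameters independent of $d$. Otherwise $\kappa_r(k)=\infty$ for all $r$, $k$ and $d$.*

*Proof.* Assume (13). If $w$ is non-increasing, the norm is equivalent to that of $L_2$. So let $w$ be non-decreasing, and choose an integer $M$ with $4^M\ge2A$. Put $c_0=w(1)-w(0)$ and $c_j=w(2^j)-w(2^{j-1})$ for $j\ge1$.

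Let $\Delta_y^M$ be the $M$th difference with step $y$, which involves $M+1$ points. For a standard Gaussian vector $y\in\mathbb R^d$, Parseval's identity gives
$$w(0)\|f\|_{L_2}^2+\sum_{j\ge0}c_j\,\mathbb E\|\Delta^M_{2^{-j}y}f\|_{L_2}^2=\sum_h\Big[w(0)+\sum_{j\ge0}c_j\,\varphi(2^{-j}|h|)\Big]|\hat f(h)|^2.$$
Here $\varphi(t)=\mathbb E|e^{2\pi it\gamma}-1|^{2M}$ for a standard Gaussian variable $\gamma$. This function is equivalent to $\min(1,t^{2M})$, with constants depending only on $M$.

Replace $\varphi$ by this minimum. For $h=0$ the bracket equals $w(0)$. For $2^i\le|h|<2^{i+1}$, the terms with $j\le i$ together with $w(0)$ add up to $w(2^i)$. The remaining terms contribute at most
$$\sum_{j>i}A^{j-i}\,w(2^i)\,4^{M(i+1-j)}\le2A\,w(2^i).$$
Since $w(2^i)\le w(|h|)\le Aw(2^i)$, the first assertion follows.

Now let (13) fail, and suppose that $\kappa_r(k)<\infty$. If $w$ decreases to zero, apply Lemma 4(ii) with $f=1$ and $\phi_a(x)=e^{2\pi iaLx_1}$. As the integer $L$ tends to infinity, we obtain $w(0)=0$, a contradiction.

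Otherwise $w$ is non-decreasing, and $w(2t)/w(t)$ is unbounded as $t\to\infty$. For $t\ge k$ put $L=\lfloor t/k\rfloor$, so that $kL\le t$ and $4kL\ge2t$. For a $k$-point functional $\ell$, the sequence $P(j)=\ell(e^{2\pi ijLx_1})$ has the form $\sum_{i\le k}c_iz_i^j$ with $|z_i|=1$. It satisfies the recurrence with characteristic polynomial $\prod_i(z-z_i)$, whose coefficients have absolute sum at most $2^k$. Hence
$$|P(4k)|\le2^{4k^2}\max_{0\le j<k}|P(j)|.$$
Apply Lemma 4(i) with $u=\cos(8\pi kLx_1)$, taking for the $v_i$ the real and imaginary parts of $2^{4k^2}e^{2\pi ijLx_1}$, $0\le j<k$. We obtain $w(2t)\le Cw(t)$ with $C$ independent of $t$, again a contradiction. $\square$

For example, $w(t)=(1+t^2)^s$ satisfies (13) iff $s\ge0$. Norms of negative order and Gevrey norms have property (B). The intermediate behavior of Theorem 2 does not occur in this family.

## 6. TRACTABILITY

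Consider a sequence of linear problems $S_d$ with domains $D_d$, and write $\kappa_r(k,d)$ for the numbers defined in Section 3. For $\varepsilon\in(0,1)$, let $n^{\rm wor}(\varepsilon;H)$ and $n^{\rm ran}(\varepsilon;H)$ be the least $n$ for which the respective error is at most $\varepsilon\sqrt{\lambda_1}$.

We say that *tractability transfers* if for all $c\ge1$, $s>0$ and $t\ge0$ there are $c',s',t'$ such that, for every $d$ and every $H$ admissible for $S_d$,
$$n^{\rm wor}(\varepsilon;H)\le c\,\varepsilon^{-s}d^{\,t}\quad\forall\varepsilon\qquad\Longrightarrow\qquad n^{\rm ran}(\varepsilon;H)\le c'\varepsilon^{-s'}d^{\,t'}\quad\forall\varepsilon.$$
*Strong tractability transfers* if the same statement holds with $t=t'=0$. By [20, Theorem 4], both notions transfer for weighted $L_2$-approximation. By Theorem 3(i), they also transfer for the norms satisfying (13).

**Theorem 5.** (i) *Strong tractability transfers iff for every $r>0$ there is $k$ with $\sup_d\kappa_r(k,d)<\infty$. In that case every*
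$$s'>s\,\frac{2s+2}{s+2}$$
*can be used, and this bound cannot be lowered in general.*

(ii) *Tractability transfers iff for every $r>0$ there are integers $k_d$ such that $k_d$ and $\kappa_r(k_d,d)$ are polynomially bounded in $d$.*

(iii) *Suppose that the $D_d$ are finite and $\ln|D_d|$ is polynomially bounded. Then tractability transfers iff the $S_d$ define difference norms with polynomially bounded parameters.*

*Proof.* We begin with sufficiency in (i) and (ii). Put $p=1/s$. If $\lambda_j>\varepsilon^2\lambda_1$, then $j\le n^{\rm wor}(\varepsilon;H)\le c\,\varepsilon^{-s}d^{\,t}$. Hence
$$\lambda_j\le\lambda_1(c\,d^{\,t})^{2p}j^{-2p}.$$
Now (7), with $0<r<p$, gives the required bound with $s'=1/(p\vartheta)$. This number tends to $s(2s+2)/(s+2)$ as $r\to0$. Theorem 2(ii) shows that the limit is best possible.

For necessity, fix $r>0$. By Theorem 1(ii), if $\kappa_r(k,d)>4$, then there is an admissible $H$ with
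$$n^{\rm wor}(\varepsilon;H)\le2\varepsilon^{-1/r}\quad\forall\varepsilon,\qquad n^{\rm ran}(1/200;H)>k.\tag{14}$$
Take the numbers $c',s',t'$ that correspond to $c=2$, $s=1/r$ and $t=0$. Then $\kappa_r(k_d,d)\le4$ for $k_d=\lceil c'200^{s'}d^{\,t'}\rceil$. In the strong case $t'=0$.

In (iii), sufficiency follows from Theorem 3(i). By part (ii) and Theorem 3(ii), necessity will follow once we prove, for finite $D$, that
$$\kappa_0(k)\le8(M+1)^2\kappa_1(k),\qquad M=\lceil33k\ln(2|D|)\rceil.\tag{15}$$

Let $0<\kappa<\kappa_0(k)$. Lemma 3 gives $u$ and a Gaussian $\xi$ such that $\|Su\|=1$, $\mathbb E\|S\xi\|^2\le1/\kappa$, and $\ell(u)^2\le\mathbb E\ell(\xi)^2$ for all $k$-point $\ell$. Take independent copies $\xi_1,\dots,\xi_M$ and put $v_i=2\xi_i/\sqrt M$.

Apply (3), with $t=\sqrt M/4$, to the standardized values of the $\xi_i$ on each $k$-tuple of points. With probability at least $1-|D|^ke^{-M/32}>1/2$, we have
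$$\sum_i\ell(v_i)^2\ge\mathbb E\,\ell(\xi)^2\qquad\text{for all $k$-point }\ell.$$
With probability at least $1/2$, we also have $\sum_i\|Sv_i\|^2\le8/\kappa$. Both events occur for some realization, and Lemma 4(i) gives (15). $\square$

We finally consider tensor product problems. Let $S:C^\nu[0,1]\to G$ be bounded for some integer $\nu\ge0$. Let $S_d=S^{\otimes d}$ be defined on the algebraic tensor product of $d$ copies of $C^\nu[0,1]$, with values in the Hilbert tensor product $G^{\otimes d}$.

**Theorem 6.** *Exactly one of the following holds.*

(i) *There is a finite measure $\mu$ on $[0,1]$ such that $\|Sf\|^2=\int f^2d\mu$ for all $f$. Then $S_d$ is $L_2(\mu^{\otimes d})$-approximation up to an isometry, and both notions of tractability transfer.*

(ii) *For every $s>0$ there are $b>1$ and admissible spaces $H_d$ such that, for all large $d$,*
$$n^{\rm wor}(\varepsilon;H_d)\le2\varepsilon^{-s}\quad\forall\varepsilon\in(0,1),\qquad n^{\rm ran}(1/200;H_d)\ge b^d.$$

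*Proof.* The transfer in (i) follows from Theorem 3(i), and it excludes (ii). Put $e_n(x)=e^{\pi inx}$, and call a complex linear combination of these functions a polynomial.

Suppose first that $\|S(e_1f)\|=\|Sf\|$ for every polynomial $f$. By polarization, the non-negative definite matrix $\langle Se_n,Se_m\rangle$ depends only on $n-m$. Herglotz's theorem gives a finite measure $\mu$ on $\mathbb R/2\mathbb Z$ such that $\|Sf\|^2=\int|f|^2d\mu$ for all polynomials. By density, this extends to all 2-periodic $C^\nu$ functions. A smooth function that vanishes exactly on $[0,1]$ shows that $\mu$ is concentrated there. Every function in $C^\nu[0,1]$ has a 2-periodic $C^\nu$ extension, so (i) holds.

Otherwise there is a polynomial $f$ for which the sequence $a_n=\|S(e_nf)\|$, $n\in\mathbb Z$, is not constant. We claim that $a_n^2>a_{n-1}a_{n+1}$ for some $n$. If not, all $a_n$ are positive, and $\ln a_n$ is convex and not constant. Then $a_n$ grows exponentially in at least one direction, whereas $a_n=O((1+|n|)^\nu)$.

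After replacing $f$ by a multiple of $e_nf$, we have $a_0=1$ and $a_{-1}a_1<1$. We can thus choose $t>0$ such that
$$\rho:=\tfrac14\big(2+t^2a_1^2+t^{-2}a_{-1}^2\big)<1.$$
Let $\zeta_1,\dots,\zeta_{2k}$ be independent and uniformly distributed on $\{0,1\}^d$, and put
$$\phi_a(x)=\prod_{j=1}^d\big(t\,e_1(x_j)\big)^{\zeta_{a,j}}.$$
For $a\ne b$, the coordinates of $\zeta_a-\zeta_b$ are independent and take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Therefore
$$\|S_df^{\otimes d}\|=1,\qquad\mathbb E\,\|S_d(f^{\otimes d}\phi_a/\phi_b)\|^2=\rho^d.$$
Taking expectations in Lemma 4(ii), we obtain
$$\kappa_r(k,d)\ge\frac{\rho^{-d}}{4k\,(8k^2)^{2r}}.$$
Set $r=1/s$, $b=\rho^{-1/(4r+2)}$ and $k=\lfloor b^d\rfloor$. The right-hand side tends to infinity with $d$, and (14) gives (ii). $\square$

Case (ii) includes integration and approximation in the mixed Sobolev norm of order one. It also includes the tensor powers of the norm $\big(\|f\|_{L_2}^2+\delta(\int f)^2\big)^{1/2}$, however small $\delta>0$ may be.

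## REFERENCES

[1] B. Adcock, J. M. Cardenas and N. Dexter, CS4ML: A general framework for active learning with arbitrary data based on Christoffel functions, *Adv. Neural Inf. Process. Syst.* **36** (2023).

[2] E. G. Boman, D. Chen, O. Parekh and S. Toledo, On factor width and symmetric H-matrices, *Linear Algebra Appl.* **405** (2005), 239–248.

[3] A. Chkifa and M. Dolbeault, Randomized least-squares with minimal oversampling and interpolation in general spaces, *SIAM J. Numer. Anal.* **62** (2024), 1515–1538.

[4] A. Cohen and M. Dolbeault, Optimal pointwise sampling for $L^2$ approximation, *J. Complexity* **68** (2022), 101602.

[5] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 2001, 317–366.

[6] M. Dolbeault, D. Krieg and M. Ullrich, A sharp upper bound for sampling numbers in $L_2$, *Appl. Comput. Harmon. Anal.* **63** (2023), 113–134.

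[7] S. Heinrich, Lower bounds for the complexity of Monte Carlo function approximation, *J. Complexity* **8** (1992), 277–300.

[8] A. Hinrichs, D. Krieg, E. Novak and J. Vybíral, Lower bounds for the error of quadrature formulas for Hilbert spaces, *J. Complexity* **65** (2021), 101544.

[9] D. Krieg, Optimal Monte Carlo methods for $L^2$-approximation, *Constr. Approx.* **49** (2019), 385–403.

[10] D. Krieg, K. Pozharska, M. Ullrich and T. Ullrich, Sampling recovery in $L_2$ and other norms, arXiv:2305.07539.

[11] D. Krieg and M. Ullrich, Function values are enough for $L_2$-approximation, *Found. Comput. Math.* **21** (2021), 1141–1151.

[12] D. Krieg and M. Ullrich, Approximation of functions: optimal sampling and complexity, arXiv:2602.02066.

[13] W. Lu and H. Wang, On the power of standard information for tractability for $L_2$-approximation in the randomized setting, arXiv:2101.03665.

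[14] A. Nemirovski, C. Roos and T. Terlaky, On maximization of quadratic form over intersection of ellipsoids with common center, *Math. Program.* **86** (1999), 463–473.

[15] E. Novak, Optimal linear randomized methods for linear operators in Hilbert spaces, *J. Complexity* **8** (1992), 22–36.

[16] E. Novak and H. Woźniakowski, On the power of function values for the approximation problem in various settings, *Surv. Approx. Theory* **6** (2011), 1–23.

[17] E. Novak and H. Woźniakowski, *Tractability of Multivariate Problems, Vol. III: Standard Information for Operators*, European Mathematical Society, Zürich, 2012.

[18] J. F. Traub, G. W. Wasilkowski and H. Woźniakowski, *Information-Based Complexity*, Academic Press, New York, 1988.

[19] J. Vybíral, A variant of Schur's product theorem and its applications, *Adv. Math.* **368** (2020), 107140.

[20] G. W. Wasilkowski and H. Woźniakowski, The power of standard information for multivariate approximation in the randomized setting, *Math. Comp.* **76** (2007), 965–988.
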